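\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{innerrestated}{Lemma}
\newenvironment{restated}[1]
  {\renewcommand\theinnerrestated{#1}\innerrestated}{\endinnerrestated}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\DC}{\mathsf{DC\text{-}cost}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\loss}{\mathsf{loss}}

\title{Hierarchical Clusterings of Cubic Planar Graphs\\ and Their Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the degree bounds at which it becomes hard to find an optimal
hierarchical clustering of an unweighted graph under Dasgupta's objective.
H{\o}gemo, Paul and Telle proved NP-completeness for $n$-vertex graphs of minimum
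degree at least $n-6$. We prove it both for cubic planar graphs and for their
complements, which are $(n-4)$-regular. Both degrees are best possible unless
P${}={}$NP: the problem is solvable in polynomial time if the maximum degree is at
most $2$ or the minimum degree is at least $n-3$. We also show that the two
problems on well-behaved graphs left open by these authors are intractable.
Recognizing well-behaved graphs is coNP-hard, and maximizing the cost on two
disjoint copies of a graph is NP-hard even when an optimal clustering of one copy
is given.
\end{abstract}

\section{Introduction}

A hierarchical clustering divides a data set in two, divides each part again, and
continues until only single points remain. It is recorded by a rooted binary tree
with the data points as leaves, called an HC-tree. When the similarities between
the points are given by a graph, Dasgupta~\cite{Das16} proposed to charge every edge
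the size of the smallest cluster containing both its ends, and to look for a tree
whose total charge, the DC-cost, is minimum. He proved this NP-hard for
edge-weighted graphs. The optimum can be approximated within a factor
$O(\sqrt{\log n})$~\cite{CC17,CKM19}, and under the Small Set Expansion Hypothesis
no constant factor is achievable~\cite{CC17,RP17}.

This paper concerns the exact problem on \emph{unweighted} graphs. Wang and
Wang~\cite[Appendix B.3]{WW18} showed it NP-hard by duplicating vertices in
Dasgupta's reduction. H{\o}gemo, Paul and Telle~\cite{HPT20} showed that the weights
in that reduction can simply be dropped. Their main theorem gives NP-completeness
for $n$-vertex graphs of minimum degree at least $n-6$. Among sparse graphs,
caterpillars can be clustered optimally in polynomial time~\cite{HBB21}. On trees
the problem is equivalent to a search problem, which is weakly NP-hard for bounded
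degree if the vertices carry weights written in binary~\cite{CJLM11}. Treedepth,
which belongs to the same family of parameters~\cite{HBB21}, was recently shown
NP-hard on planar graphs of maximum degree $3$ by K\"uhn~\cite{Kuh26}. We know of no
earlier NP-hardness proof for minimum DC-cost on unweighted graphs of bounded degree.

We find the exact threshold of hardness at both the dense and the sparse end. Our
main result, Theorem~\ref{thm:main}, is that \emph{minimizing and maximizing the
DC-cost are both NP-complete on unweighted cubic planar graphs}. A tree has maximum
cost for a graph exactly when it has minimum cost for the complement. The bound
$n-6$ of~\cite{HPT20} is therefore improved to $n-4$, with the extra restrictions that
the graph is regular and has a planar complement. Neither degree can be improved
further (Corollary~\ref{cor:dichotomy}):
\begin{center}
\begin{tabular}{|l|c|c|}
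\hline
Minimum DC-cost & polynomial & NP-complete\\
\hline
maximum degree at most $d$ & $d\le 2$ & $d\ge 3$\\
minimum degree at least $n-d$ & $d\le 3$ & $d\ge 4$\\
\hline
\end{tabular}
\end{center}

The two halves of the theorem need different tools. For maximization we prove an
inequality that bounds the DC-cost of any graph in terms of its maximum cut. It takes
the place of the normalization procedure of~\cite{HPT20}, and deciding whether it is
tight is already NP-hard. For minimization we first prove strong NP-hardness on
weighted graphs made of triangles that share a vertex. We then give a general
procedure that removes all weights and makes the graph cubic while keeping it planar.

Let $H^{(k)}$ denote $k$ disjoint copies of $H$. The proof in~\cite{HPT20} rests on
showing that the prism is \emph{well-behaved}: the DC-cost of any number of copies is
maximized by clustering all copies in parallel. That paper ends with two questions.
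How hard is it to recognize well-behaved graphs? Can one maximize the DC-cost of
$H^{(k)}$ efficiently, given an optimal tree for $H$? We show that the first problem
is coNP-hard and the second is NP-hard, already for maximum degree $3$ and $k=2$
(Theorem~\ref{thm:wb}).

\section{Preliminaries}

Graphs are simple unless stated otherwise. An \emph{HC-tree} of $G=(V,E)$ is a full
rooted binary tree $T$ with leaf set $V$. The set of leaves below a node is a
\emph{cluster}; two clusters are either disjoint or nested. We write $T(u,v)$ for the
smallest cluster containing $u$ and $v$, and $T(e)=T(u,v)$ for an edge $e=uv$. Then
$$\DC(G,T)=\sum_{e\in E}|T(e)|.$$
In a \emph{weighted graph}, with edge weights $c$ and vertex weights $w$, the cost is
$\sum_{e}c(e)\,w(T(e))$, where the weight of a set is the sum of the weights of its
elements. In both cases $\opt(G)$ is the minimum cost. Given an unweighted graph and a
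number $\kappa$, the problem \textsc{Min-DC} asks for an HC-tree of cost at most
$\kappa$, and \textsc{Max-DC} asks for one of cost at least $\kappa$. Both are in NP.

For a nonempty set $X\subseteq V$, the nonempty intersections of $X$ with the clusters
of $T$ are the clusters of an HC-tree on $X$, the \emph{restriction} $T|_X$.

\begin{property}[{\cite[Section 4.1]{Das16}}]\label{prop:compl}
For every HC-tree $T$ of an $n$-vertex graph $G$,
$\DC(G,T)+\DC(\overline G,T)=(n^3-n)/3$.
\end{property}

\begin{property}\label{prop:path}
If $u\ne v$, every path from $u$ to $v$ has an edge $f$ with $T(u,v)\subseteq T(f)$.
\end{property}

\begin{proof}
Let $A$ be the child cluster of $T(u,v)$ containing $u$. Some edge $f$ of the path has
exactly one end in $A$. Then $T(f)$ strictly contains $A$, so it contains $T(u,v)$.
\end{proof}

For maximization it is convenient to count what a tree fails to collect.

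\begin{definition}[Loss]
A pair $(e,v)\in E\times V$ is \emph{lost} in $T$ if $v\notin T(e)$. The number of
lost pairs is $\loss(G,T)=|V||E|-\DC(G,T)$, and $\loss(G)$ is its minimum over all $T$.
\end{definition}

Let $e(A)$ be the number of edges of $G[A]$. For disjoint sets $A,B$ put
$$\lambda(A,B)=|A|\,e(B)+|B|\,e(A).$$
If the root of $T$ splits $V$ into $A$ and $B$, then
\begin{equation}\label{eq:rec}
\loss(G,T)=\lambda(A,B)+\loss(G[A],T|_A)+\loss(G[B],T|_B).
\end{equation}
A bipartite graph has loss $0$, as all its edges can be cut at the root. This gives
the first of the following two facts. The second is immediate from the definition.

\begin{property}\label{prop:two}
Given a partition $(A,B)$ of $V$ with $G[A]$ and $G[B]$ bipartite, an HC-tree of loss
$\lambda(A,B)$ can be built in polynomial time.
\end{property}

\begin{property}\label{prop:probe}
Let $ab$ be an edge and $X\subseteq V\setminus\{a,b\}$. Let $A$ and $B$ be the parts
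of $X$ lying in the child clusters of $T(a,b)$ that contain $a$ and $b$ respectively,
and let $Z=X\setminus(A\cup B)$. Then $(ab,z)$ is lost for every $z\in Z$, the pair
$(e,b)$ is lost for every edge $e$ of $G[A]$, and $(e,a)$ is lost for every edge $e$
of $G[B]$.
\end{property}

We call $(A,B,Z)$ the \emph{partition of $X$ seen from $ab$}.

\section{Maximum Cuts and Well-behaved Graphs}

Let $\gamma(G)$ be the number of edges in a maximum cut of $G$, and let
$\beta(G)=|E|-\gamma(G)$ be the number of edges it leaves uncut. The loss is bounded
from below in terms of their product.

\begin{lemma}\label{lem:product}
Let $G$ have maximum degree at most $\Delta$. Every HC-tree $T$ of $G$ satisfies
$$\Delta\cdot\loss(G,T)\ge\beta(G)\,\gamma(G).$$
If equality holds and $G$ has no isolated vertex, then the split at the root of $T$
is a maximum cut, and one of its sides is a stable set.
\end{lemma}

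\begin{proof}
We use induction on $|V|$, the case of one vertex being trivial. Let $(A,B)$ be the
split at the root, $x$ the number of edges it cuts, and $u=e(A)+e(B)$. Write
$\beta,\gamma$ for the parameters of $G$, and $\beta_A,\gamma_A,\beta_B,\gamma_B$ for
those of $G[A]$ and $G[B]$. Note that $\beta\le u$.

Put $r=\beta-\beta_A-\beta_B$, so that $\gamma=\gamma_A+\gamma_B+x-r$. Restricting a
maximum cut of $G$ to $A$ and to $B$ shows that $r\ge0$. Maximum cuts of $G[A]$ and
$G[B]$ can be combined in two ways, one of which cuts at least half of the edges
between $A$ and $B$. Hence $r\le x/2$. Now
\begin{align*}
\beta\gamma&=\beta_A\gamma_A+\beta_B\gamma_B+(\beta_A\gamma_B+\beta_B\gamma_A)
  +r(\gamma_A+\gamma_B)+\beta(x-r)\\
&\le\beta_A\gamma_A+\beta_B\gamma_B+e(A)e(B)+ru+\beta(x-r).
\end{align*}
Summing degrees gives $\Delta|A|\ge2e(A)+x$ and $\Delta|B|\ge2e(B)+x$. By
\eqref{eq:rec} and induction,
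$$\Delta\cdot\loss(G,T)\ge\beta_A\gamma_A+\beta_B\gamma_B+4e(A)e(B)+xu.$$
Subtracting, we obtain
$$\Delta\cdot\loss(G,T)-\beta\gamma\ \ge\ 3e(A)e(B)+(x-r)(u-\beta)\ \ge\ 0.$$
In case of equality $e(A)e(B)=0$, so one side is stable. If there is no isolated
vertex this forces $x>0$. Then $x-r>0$, and so $u=\beta$.
\end{proof}

For maximum degree $2$ this leads to a closed formula.

\begin{corollary}\label{cor:deg2}
Let $G$ have maximum degree at most $2$, with $q$ odd cycles and a maximum matching of
size $\nu(G)$. The maximum DC-cost of $G$ is $|V||E|-q\,\nu(G)$, and a tree attaining
it can be found in polynomial time.
\end{corollary}

\begin{proof}
In each component, say on $k$ vertices, choose a stable set of $\lfloor k/2\rfloor$
vertices that meets every edge, except for one edge if the component is an odd cycle.
The union $B$ of these sets has size $\nu(G)$, and $G-B$ has exactly $q$ edges, which
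are disjoint. Property~\ref{prop:two} gives a tree of loss $q\,\nu(G)$.

Conversely, let $T$ be any HC-tree, assume $q>0$, and let $O$ be the union of the odd
cycles. We have $\beta(O)=q$ and $\gamma(O)=2\nu(O)$. By Lemma~\ref{lem:product},
applied to $T|_{V(O)}$, at least $q\,\nu(O)$ pairs are lost within $O$. Now take a
maximum matching of $G-V(O)$. For an edge $ab$ of this matching, let $(A,B,Z)$ be the
partition of $V(O)$ seen from $ab$. Each odd cycle has a vertex in $Z$ or an edge
inside $A$ or $B$, so Property~\ref{prop:probe} yields $q$ more lost pairs. These are
distinct for distinct matching edges. In total at least $q\,\nu(G)$ pairs are lost.
\end{proof}

We turn to disjoint copies. The product $|V||E|$ for $H^{(k)}$ is $k^2$ times that for
$H$, so the definition from~\cite{HPT20} can be written in terms of loss.

\begin{definition}[Well-behaved graph~\cite{HPT20}]
A graph $H$ is \emph{max-well-behaved} if $\loss(H^{(k)})=k^2\loss(H)$ for all
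$k\ge1$. Its complement is then \emph{min-well-behaved}.
\end{definition}

Adding many $4$-cycles to a graph reduces the computation of these losses to a choice
among maximum cuts, for all $k$ at once.

\begin{lemma}\label{lem:pad}
Let $G$ have $n$ vertices, $m\ge1$ edges and maximum degree at most $3$. Let $H$ be the
disjoint union of $G$ and $M=nm$ cycles of length $4$. For every $k\ge1$,
$$\loss(H^{(k)})=2k^2M\beta(G)+\min\lambda(A,B),$$
where the minimum is over the maximum cuts $(A,B)$ of $G^{(k)}$. From a minimizing cut,
a tree of minimum loss can be built in polynomial time.
\end{lemma}

\begin{proof}
Write $\beta=\beta(G)$. In a maximum cut $(A,B)$ of $G^{(k)}$ every vertex has at most
one neighbour on its own side, so both sides induce bipartite graphs. Add one colour
class of each $4$-cycle to each side. Property~\ref{prop:two} gives a tree of loss
$\lambda(A,B)+2kM\cdot k\beta$.

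Conversely, fix an HC-tree $T$ of $H^{(k)}$. Consider the partitions of $V(G^{(k)})$
seen from the $4kM$ edges of the added cycles, and let $(A,B,Z)$ be one that minimizes
$t=2|Z|+e(A)+e(B)$. Apply Property~\ref{prop:probe} to all these edges. A pair
$(ab,z)$ is obtained at most once, and a pair $(e,a)$ at most twice, since $a$ lies on
two edges. This gives at least $4kM\cdot t/2$ lost pairs. Another $\lambda(A,B)$ pairs
are lost within $G^{(k)}$. Hence
$$\loss(H^{(k)},T)\ge2kMt+\lambda(A,B).$$

Let $(A_i,B_i,Z_i)$ be the restriction of the partition to the $i$th copy of $G$. The
vertices of $Z_i$ can be inserted one by one into $A_i$ or $B_i$ so that each creates
at most one uncut edge. Thus $|Z_i|+e(A_i)+e(B_i)\ge\beta$. The copy therefore
contributes $\beta$ to $t$ if $Z_i=\emptyset$ and $(A_i,B_i)$ is a maximum cut, and at
least $\beta+1$ otherwise. Suppose $j$ copies are of the second kind, so that
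$t\ge k\beta+j$. On each of them replace the partition by a maximum cut of $G$. We
obtain a maximum cut $(A',B')$ of $G^{(k)}$. The function $\lambda$ counts
edge--vertex pairs, and at most $2jknm=2jkM$ such pairs involve a changed copy. So
$\lambda(A,B)\ge\lambda(A',B')-2jkM$, and the loss of $T$ is at least
$2k^2M\beta+\lambda(A',B')$.
\end{proof}

\begin{theorem}\label{thm:wb}
Suppose we are given a graph $H$ of maximum degree at most $3$ together with an HC-tree
of $H$ of maximum DC-cost. It is coNP-hard to decide whether $H$ is max-well-behaved,
and NP-hard to find an HC-tree of $H^{(2)}$ of maximum DC-cost.
\end{theorem}

\begin{proof}
Let $\varphi$ be a 3-CNF formula. We build a system of not-all-equal constraints on
variables with values $\pm1$, negation being a change of sign. Introduce two new
variables $z,s$. For each clause $l_1\vee l_2\vee l_3$ introduce two new variables
$u,v$ and the constraints
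$$\mathrm{NAE}(l_1,l_2,u),\qquad\mathrm{NAE}(-u,l_3,v),\qquad\mathrm{NAE}(-v,s,z).$$
They can be met by a choice of $u,v$ exactly when $l_1,l_2,l_3,s,z$ are not all equal.
Thus a solution with $s\ne z$ always exists and is easy to find. Reading ``different
from $z$'' as true, we see that a solution with $s=z$ exists if and only if $\varphi$
is satisfiable. The negation of a solution is a solution. By adding constraints
$\mathrm{NAE}(y,y,-y)$ and $\mathrm{NAE}(-y,-y,y)$, which always hold, we arrange that
the number of positive occurrences minus the number of negative occurrences is $1$ for
$z$, $-1$ for $s$, and $0$ for every other variable.

Let $q$ be the number of constraints. The graph $G$ has one triangle per constraint,
with its corners labelled by the three literals. For each variable $y$ it also has a
sufficiently long path on an even number of new vertices, coloured $+$ and $-$
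alternately. Corners labelled $y$ get colour $+$ and corners labelled $-y$ get colour
$-$. Each of them is joined to a path vertex of the opposite colour, a different one
for each corner. For $y=s$ we attach in the same way two extra leaves of colour $+$.
The path and the vertices attached to it form a properly coloured tree $Y_y$. In $Y_y$
the colour $+$ outnumbers the colour $-$ by $1$ if $y\in\{z,s\}$, and by $0$ otherwise.
The graph $G$ has maximum degree $3$. Let $n=|V(G)|$, and let $H$ be as in
Lemma~\ref{lem:pad}.

Every cut leaves an edge of each triangle uncut. A cut $(A,B)$ leaves only $q$ edges
uncut exactly when it cuts all edges of all trees $Y_y$ and splits every triangle.
Such cuts correspond to the solutions of the system, where $y=1$ means that the $+$
vertices of $Y_y$ are in $A$. As solutions exist, these are the maximum cuts. A
triangle contributes the sum of its three literals to $e(A)-e(B)$. Consequently
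$$|A|-|B|=z+s,\qquad e(A)-e(B)=z-s.$$
A maximum cut of $G^{(k)}$ consists of $k$ solutions, with values $z_i,s_i$. From
$$2\lambda(A,B)=(|A|+|B|)(e(A)+e(B))-(|A|-|B|)(e(A)-e(B))$$
we get, for such a cut,
$$2\lambda(A,B)=k^2nq-\Big(\sum_{i=1}^k(z_i+s_i)\Big)\Big(\sum_{i=1}^k(z_i-s_i)\Big).$$

For $k=1$ the product is $z_1^2-s_1^2=0$. So every maximum cut minimizes $\lambda$,
and Lemma~\ref{lem:pad} turns a solution with $s\ne z$ into an optimal tree for $H$. If
$\varphi$ is unsatisfiable, the first sum is always $0$, and
$\loss(H^{(k)})=k^2\loss(H)$ for all $k$. If $\varphi$ is satisfiable, take $k=2$,
$(z_1,s_1)=(1,1)$ and $(z_2,s_2)=(1,-1)$. The product is $4$, so
$\loss(H^{(2)})<4\loss(H)$. Both claims follow.
\end{proof}

Taking complements, it is also coNP-hard to recognize min-well-behaved graphs.

\section{NP-Hardness for Cubic Planar Graphs}

We reduce from two known problems.

\begin{definition}[Cubic Planar Monotone 1-in-3 SAT]
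The input is a formula without negations in which each clause has three variables,
each variable has three occurrences, and the variable--clause incidence graph is
planar. The question is whether some assignment makes exactly one variable true in
each clause.
\end{definition}

\begin{definition}[Numerical Matching with Target Sums]
The input consists of positive integers $x_1,\dots,x_p$, $y_1,\dots,y_p$ and
$t_1,\dots,t_p$. The question is whether there are permutations $\pi,\pi'$ with
$x_{\pi(k)}+y_{\pi'(k)}=t_k$ for all $k$.
\end{definition}

The first is NP-complete by a theorem of Moore and Robson~\cite{MR01}. The second is
NP-complete even with the numbers written in unary~\cite[Problem SP17]{GJ79}.

For minimization we pass through weighted graphs. A \emph{friendship graph} consists of
triangles that share one vertex, the \emph{hub}, and are otherwise disjoint.
Clustering it amounts to detaching pieces from the hub in some order. Once the pieces
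are chosen, finding the order is a scheduling problem, solved by Smith's ratio
rule~\cite{Smi56}. The resulting cost is a convex quadratic function of the choices,
a fact also familiar from scheduling~\cite{Sku01}. We choose the weights so that this
function measures the distance from a solution of the matching problem.

\begin{lemma}\label{lem:friend}
It is NP-hard to decide whether $\opt(H)\le\kappa$, given an integer $\kappa$ and a
friendship graph $H$ with positive integer vertex and edge weights written in unary.
\end{lemma}

\begin{proof}
Take an instance of Numerical Matching with Target Sums, with largest number $U$. Call
the numbers $2x_i+9U$ \emph{low}, the numbers $t_k+12U$ \emph{middle}, and the numbers
$2y_j+15U$ \emph{high}. They lie in the disjoint ranges $(9U,11U]$, $(12U,13U]$ and
$(15U,17U]$. Let $S$ be the set of their values and $\mu(s)$ the multiplicity of the
value $s$.

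Let $\mathcal I$ be the set of index triples $(i,j,k)$ with $x_i+y_j=t_k$, and let
$g=|\mathcal I|\le p^3$. The low, middle and high values of a triple
$\tau\in\mathcal I$ will be written $s_1,s_2,s_3$. They satisfy $s_1+s_3=2s_2$. For
$X\subseteq\mathcal I$, let $\mu_X(s)$ be the number of triples in $X$ having $s$ as a
value. Since equal numbers are interchangeable, the instance is solvable if and only if
$\mu_X=\mu$ for some $X$. We may thus assume $\mu_{\mathcal I}\ge\mu$. Define
$$d_X(s)=\begin{cases}2\mu_X(s)&\text{if $s$ is middle,}\\
\mu_{\mathcal I}(s)-\mu_X(s)&\text{otherwise,}\end{cases}$$
and define $d^*$ in the same way with $\mu$ in place of $\mu_X$. The entries of $d^*$
are nonnegative and sum to $2g$. The instance is solvable if and only if $d_X=d^*$ for
some $X$.

\medskip\noindent\emph{The weights.}
Let $W=140gU$. Let $\theta_s=1$ if $s$ is middle and $\theta_s=3/2$ otherwise. Define
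rational numbers $\rho(s)$, for $s\in S$, by the linear equations
\begin{equation}\label{eq:rho}
W\rho(s)+\sum_{s'\in S}d^*(s')\,\rho(\min\{s,s'\})=Ws+\theta_s\rho(s).
\end{equation}
This system is triangular, with diagonal coefficients
$D_s=W-\theta_s+\sum_{s'\ge s}d^*(s')\ge136gU$, so it can be solved in polynomial
time. We claim that $|\rho(s)-s|\le1/4$. Indeed,
$$D_s\,(s-\rho(s))=-\theta_ss+\sum_{s'\ge s}d^*(s')\,s+\sum_{s'<s}d^*(s')\,\rho(s').$$
By induction $0<\rho(s')<s$ for $s'<s$. The right side thus has absolute value at most
$2gs\le34gU$, which proves the claim. In particular $\rho$ is increasing, and its values
differ by at least $1/2$.

The graph $H$ has a hub $h$ of weight $W$ and a triangle $ha_\tau b_\tau$ for each
$\tau\in\mathcal I$, where $a_\tau$ and $b_\tau$ have weight $1$. Writing
$\rho_i=\rho(s_i)$, we set
$$c(ha_\tau)=\rho_3,\qquad c(hb_\tau)=2\rho_2-\rho_3,\qquad
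c(a_\tau b_\tau)=\rho_1+\rho_3-2\rho_2.$$
These weights will be made integral at the end. The ranges of the values give
$c(ha_\tau)>c(hb_\tau)>0$. To see that $c(a_\tau b_\tau)>0$, consider the increasing
concave function $\Psi(r)=(W-1)r+\sum_{s}d^*(s)\min\{r,\rho(s)\}$. By \eqref{eq:rho},
$\Psi(\rho(s))=Ws+(\theta_s-1)\rho(s)$. Hence
$$\Psi(\rho_2)=W\,\frac{s_1+s_3}2<\frac{\Psi(\rho_1)+\Psi(\rho_3)}2
\le\Psi\Big(\frac{\rho_1+\rho_3}2\Big),$$
and so $2\rho_2<\rho_1+\rho_3$.

\medskip\noindent\emph{The shape of an optimal tree.}
Given an HC-tree, let $C_1,C_2,\dots$ be the clusters branching off the path from the
root to $h$, from the top down. Break each $C_i$ into the components of $H[C_i]$. We
obtain a list of \emph{pieces} $P_1,P_2,\dots$, where those of $C_i$ precede those of
$C_{i+1}$. Each piece is a single vertex or a pair $\{a_\tau,b_\tau\}$. The tree that
splits off $P_1$, then $P_2$, and so on, is no more expensive than the given one: an
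edge inside a piece now has only its two ends in its cluster, and the cluster of any
other edge can only have shrunk. If $a_\tau$ and $b_\tau$ are separate pieces, we may
also assume that $b_\tau$ comes first. Otherwise exchange them. This swaps the weights
of the clusters of $ha_\tau$ and $hb_\tau$ in favour of the heavier edge $ha_\tau$, and
changes no other term of the cost.

Let $X$ be the set of triples $\tau$ for which $\{a_\tau,b_\tau\}$ is a piece. Splitting
off such a pair cuts edges of total weight $2\rho_2$. For $\tau\notin X$, splitting off
$b_\tau$ cuts weight $\rho_1$, and splitting off $a_\tau$ later cuts weight $\rho_3$.
Give these three kinds of pieces the values $s(P)=s_2$, $s_1$ and $s_3$ respectively.
The pieces of value $s$ then have total size $d_X(s)$, and the tree costs
$$\sum_i|P_i|\,\rho(s(P_i))\Big(W+\sum_{j\ge i}|P_j|\Big)
+2\sum_{\tau\in X}c(a_\tau b_\tau).$$
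Two pieces $P_i,P_j$ with $i<j$ contribute $|P_i||P_j|\rho(s(P_i))$. For fixed $X$ it
is therefore best to list the pieces by nondecreasing value, an order in which
$b_\tau$ does precede $a_\tau$. Put
$$Q(d)=\frac12\sum_{s,s'\in S}d(s)\,d(s')\,\rho(\min\{s,s'\}).$$
In the sorted order,
$\sum_{i\le j}|P_i||P_j|\rho(s(P_i))=Q(d_X)+\frac12\sum_i|P_i|^2\rho(s(P_i))$. We
conclude that $\opt(H)=\min_{X\subseteq\mathcal I}F(X)$, where
$$F(X)=Q(d_X)+W\sum_sd_X(s)\rho(s)+\sum_{\tau\notin X}\frac{\rho_1+\rho_3}2
+\sum_{\tau\in X}2(\rho_1+\rho_3-\rho_2).$$

\medskip\noindent\emph{Completing the square.}
Expanding $Q(d_X-d^*)$ and using \eqref{eq:rho} gives
$$Q(d_X)+W\sum_sd_X(s)\rho(s)=Q(d_X-d^*)-Q(d^*)+\sum_sd_X(s)\big(Ws+\theta_s\rho(s)\big).$$
Substitute this in $F(X)$ and collect the terms of the three sums triple by triple. A
triple outside $X$ contributes
$$W(s_1+s_3)+\tfrac32(\rho_1+\rho_3)+\tfrac12(\rho_1+\rho_3),$$
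and a triple in $X$ contributes
$$2Ws_2+2\rho_2+2(\rho_1+\rho_3-\rho_2).$$
Both expressions equal $2(Ws_2+\rho_1+\rho_3)$. Thus $F(X)=F_0+Q(d_X-d^*)$, where
$$F_0=\sum_{\tau\in\mathcal I}2(Ws_2+\rho_1+\rho_3)-Q(d^*)$$
does not depend on $X$. Moreover,
$$Q(d)=\frac12\int_0^\infty\Big(\sum_{s:\,\rho(s)\ge r}d(s)\Big)^2\,\mathrm dr.$$
If $d$ is a nonzero integer vector and $s$ is the largest value with $d(s)\ne0$, the
integrand is at least $1$ on $(\rho(s)-\frac12,\rho(s)]$, so $Q(d)\ge1/4$. Therefore
$\opt(H)=F_0$ if the instance is solvable, and $\opt(H)\ge F_0+1/4$ if it is not.

Finally let $L=g(W+2g)$, and replace each edge weight $c(e)$ by
$\lceil16L\,c(e)\rceil$. There are $3g$ edges and the total vertex weight is $W+2g$, so
rounding adds between $0$ and $3L$ to the scaled cost of any tree. The new optimum is at
most $16LF_0+3L$ in the first case and at least $16LF_0+4L$ in the second. All weights
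are polynomial in $p$ and $U$, and we take $\kappa=\lfloor16LF_0+3L\rfloor$.
\end{proof}

The weights and the large degree of the hub are removed by the next lemma, which is
proved in Section~\ref{sec:proc}.

\begin{lemma}\label{lem:reduce}
Given an integer $\kappa$ and a connected planar graph $H$ on at least two vertices,
with positive integer vertex and edge weights written in unary, one can compute in
polynomial time an unweighted cubic planar graph $G$ and an integer $\kappa'$ such that
$\opt(H)\le\kappa$ if and only if $\opt(G)\le\kappa'$.
\end{lemma}

\begin{theorem}\label{thm:main}
\textsc{Min-DC} and \textsc{Max-DC} are both NP-complete on unweighted cubic planar
graphs. Equivalently, \textsc{Min-DC} is NP-complete on cubic planar graphs and on
their complements.
\end{theorem}

\begin{proof}
The two formulations are equivalent by Property~\ref{prop:compl}. For \textsc{Min-DC},
combine Lemmas~\ref{lem:friend} and~\ref{lem:reduce}; friendship graphs are connected
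and planar.

For \textsc{Max-DC}, take an instance of Cubic Planar Monotone 1-in-3 SAT with $q$
clauses, and hence $q$ variables. As in~\cite{Das16,HPT20}, clauses are represented by
triangles. In the incidence graph replace each clause vertex by a triangle, each corner
inheriting one of its three edges. The result $G$ is cubic and planar, with $4q$
vertices and $6q$ edges. We show that the formula has a 1-in-3 assignment if and only
if $\loss(G)\le5q^2/3$, that is, if and only if some tree has DC-cost at least
$67q^2/3$.

In a 1-in-3 assignment exactly $q/3$ variables are true. Let $B$ consist of the false
variables and the corners adjacent to true variables. This is a stable set of size
$2q/3+q=5q/3$. The graph $G-B$ has exactly $q$ edges, one in each triangle. By
Property~\ref{prop:two} there is a tree of loss $5q^2/3$.

Conversely, suppose $\loss(G,T)\le5q^2/3$. Every cut leaves an edge of each triangle
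uncut, and a maximum cut contains at least half of all edges, so
$q\le\beta(G)\le3q$. By Lemma~\ref{lem:product},
$$5q^2\ \ge\ 3\loss(G,T)\ \ge\ \beta(G)\,(6q-\beta(G))\ \ge\ 5q^2.$$
Equality holds throughout. Hence $\beta(G)=q$, and the split $(A,B)$ at the root is a
maximum cut with a stable side, say $B$. This cut leaves exactly one edge of each
triangle uncut and cuts all other edges. As $B$ is stable, each triangle has exactly one
corner in $B$. A corner is in $B$ precisely when its variable is in $A$. Setting the
variables in $A$ to true thus gives a 1-in-3 assignment.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
On graphs of maximum degree at most $d$, \textsc{Min-DC} is solvable in polynomial time
if $d\le2$ and is NP-complete if $d\ge3$. On $n$-vertex graphs of minimum degree at
least $n-d$, it is solvable in polynomial time if $d\le3$ and is NP-complete if $d\ge4$.
\end{corollary}

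\begin{proof}
The hardness claims follow from Theorem~\ref{thm:main}. If the minimum degree is at
least $n-3$, apply Corollary~\ref{cor:deg2} to the complement. Now let the maximum
degree be at most $2$. Restricting a tree to each component shows that $\opt$ is the
sum of its values on the components. In an optimal tree of a connected graph all
clusters induce connected subgraphs~\cite[Theorem 2]{HBB21}. A path or cycle has
$O(n^2)$ connected vertex sets, so dynamic programming over these sets finds the optimum.
\end{proof}

\section{The Degree-Reduction Procedure}\label{sec:proc}

Let $H=(V,E)$, with weights $c$ and $w$, be as in Lemma~\ref{lem:reduce}. The
procedure has two steps.
\begin{itemize}
\item Weight Spreading scales the edge weights and moves the vertex weights onto many
pendant vertices. It changes the optimum in an exactly known way.
\item Gadget Substitution replaces the original vertices by \emph{walls} and the pendant
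vertices by much larger \emph{tails}. It multiplies the optimum by the size of a tail,
up to an error that the scaling has made harmless.
\end{itemize}
Throughout this section we use the parameters
\begin{gather*}
K=\big(200\,c(E)\,w(V)\big)^2,\qquad C=K\,c(E),\qquad\Lambda=2C,\\
N=\Lambda\,w(V),\qquad m=C+N.
\end{gather*}

\subsection{Weight Spreading}

We obtain a weighted graph $H'$ from $H$ as follows. Each edge $e\in E$ gets weight
$Kc(e)$. Each vertex $v\in V$ gets weight $0$ and is joined to $\Lambda w(v)$ new
vertices, called \emph{pendant}. Pendant vertices and their edges have weight $1$. Thus
$H'$ has total vertex weight $N$ and total edge weight $m$. Put
$$\sigma=\sum_{v\in V}\binom{\Lambda w(v)+1}2.$$

\begin{lemma}\label{lem:spread}
$\opt(H')=K\Lambda\,\opt(H)+\sigma$.
\end{lemma}

\begin{proof}
In an optimal tree of $H$, replace each leaf $v$ by a tree that splits off the pendant
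neighbours of $v$ one at a time. The edges of $E$ cost $K\Lambda\,\opt(H)$ and the
pendant edges cost $\sigma$.

Conversely, let $T$ be an HC-tree of $H'$. For a pendant vertex $z$ with neighbour $v_z$,
let $C_z=T(z,v_z)$. Call $z$ \emph{stray} if $C_z$ contains a vertex of $V$ other than
$v_z$, and let $j$ be the number of stray vertices.

Suppose $z$ is not stray, $e\in E$, and $v_z\in T(e)$. The clusters $C_z$ and $T(e)$
meet, and only $T(e)$ contains two vertices of $V$. Hence $z\in C_z\subseteq T(e)$. So
$T(e)$ contains at least $\Lambda\,w(T(e)\cap V)-j$ pendant vertices, and the edges of
$E$ cost at least
$$K\Lambda\,\DC(H,T|_V)-jC\ \ge\ K\Lambda\,\opt(H)-jC.$$

The cost of the pendant edges is the number of ordered pairs $(z,z')$ of pendant
vertices with $z'\in C_z$. If $C_z$ and $C_{z'}$ meet they are nested, so the unordered
pair $\{z,z'\}$ contributes at least $1$. This applies to the $\sigma$ pairs with
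$v_z=v_{z'}$, including those with $z=z'$. If $z$ is stray, then $C_z$ contains some
$u\in V\setminus\{v_z\}$, and it also applies to $z$ together with each of the at least
$\Lambda$ pendant neighbours of $u$. A pair arises in this way at most twice. The
pendant edges therefore cost at least $\sigma+j\Lambda/2=\sigma+jC$. Adding the two
bounds proves the lemma.
\end{proof}

\subsection{Gadget Substitution}

Regard $H'$ as a planar multigraph with $m$ edges, by replacing each edge with as many
parallel unit edges as its weight. This changes no costs. Fix a plane embedding. Each
$v\in V$ has degree $D_v$ with $3\le D_v\le m$. The two gadgets are shown in
Figure~\ref{fig:gadgets}.

Let $R=m^2$. The \emph{wall} of $v$ has $R$ concentric \emph{rings}, where ring $i$ is
the cycle
$$p_{i,1}\,q_{i,1}\,p_{i,2}\,q_{i,2}\cdots p_{i,D_v}\,q_{i,D_v}.$$
It also has an innermost cycle $p_{R+1,1}\cdots p_{R+1,D_v}$, and the edges
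$q_{i,j}p_{i+1,j}$ for all $i\le R$ and $j\le D_v$. The vertices $p_{1,j}$ are its
\emph{ports}. They lie on the outer face and have degree $2$, and all other vertices
have degree $3$. Let $\omega$ be the total number of vertices in all walls. Then
$\omega\le(2R+1)\cdot2m\le6m^3$.

Let $t=2\omega^2$ and $\ell=2t+1$. A \emph{tail} has the $\ell$ vertices
$y,a_1,b_1,\dots,a_t,b_t$. Its edges are those of the paths $ya_1\cdots a_t$ and
$yb_1\cdots b_t$, the rungs $a_ib_i$ for $i\ne t-1$, and the edges $a_{t-1}b_t$ and
$b_{t-1}a_t$. It is planar, $y$ has degree $2$, and all other vertices have degree $3$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\draw (0,0) circle (1.5);
\draw (0,0) circle (1.05);
\draw (0,0) circle (0.6);
\foreach \a in {0,90,180,270}{
  \draw[dashed] (\a:1.5) -- (\a:2);
  \draw (\a:1.05) -- (\a:0.6);
  \foreach \r in {1.5,1.05,0.6}{\fill (\a:\r) circle (2pt);}
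}
\foreach \a in {45,135,225,315}{
  \draw (\a:1.5) -- (\a:1.05);
  \foreach \r in {1.5,1.05}{\fill (\a:\r) circle (2pt);}
}
\draw[dashed] (3.3,0) -- (4,0);
\draw (8,0.6) -- (5,0.6) -- (4,0) -- (5,-0.6) -- (8,-0.6);
\foreach \x in {5,6,7}{\draw (\x,0.6) -- (\x,-0.6);}
\draw (8,0.6) -- (7.6,0) -- (8,-0.6) -- (8.4,0) -- cycle;
\draw (7.6,0) -- (8.4,0);
\foreach \x in {5,6,7,8}{\fill (\x,0.6) circle (2pt); \fill (\x,-0.6) circle (2pt);}
\foreach \x in {4,7.6,8.4}{\fill (\x,0) circle (2pt);}
\node[above] at (4,0) {$y$};
\node[above] at (5,0.6) {$a_1$};
\node[below] at (5,-0.6) {$b_1$};
\node[above] at (8,0.6) {$a_{t-1}$};
\node[below] at (8,-0.6) {$b_{t-1}$};
\end{tikzpicture}
\caption{A wall with four ports and two rings, and a tail with $t=5$. The dashed edges
are links to other gadgets.}\label{fig:gadgets}
\end{figure}

To build $G$, replace each $v\in V$ by its wall and each pendant vertex $z$ by a tail
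$Y_z$. The edges at $v$ are attached, in their cyclic order, to the ports of its wall,
one edge per port. The edge at $z$ is attached to the vertex $y$ of $Y_z$. In this way
every edge of $H'$ becomes an edge of $G$, its \emph{link}. The graph $G$ is simple,
cubic and planar.

\begin{lemma}\label{lem:upper}
$\opt(G)/\ell\le\opt(H')+5N\lceil\log_2\ell\rceil$.
\end{lemma}

\begin{proof}
At most $4$ edges of a tail leave any prefix of the order $y,a_1,b_1,\dots,a_t,b_t$.
Halving this order recursively gives an HC-tree of the tail of cost at most
$4\ell\lceil\log_2\ell\rceil$. In an optimal tree of $H'$, replace each pendant vertex
by this tree, and each $v\in V$ by any HC-tree of its wall.

An edge inside a wall costs at most $\omega$. A link costs at most $\omega$ plus $\ell$
times the cost of its edge in $H'$. There are at most $3\omega$ edges of these two
kinds, since each has an end in a wall. The total cost is thus at most
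$\ell\,\opt(H')+3\omega^2+4N\ell\lceil\log_2\ell\rceil$, and $3\omega^2\le\ell$.
\end{proof}

\subsection{Recovering an HC-tree}

An HC-tree of $G$ may split the gadgets in arbitrary ways. We extract a tree for $H'$ by
keeping one random vertex of each gadget. Its cost is bounded by routing the edges of
$H'$ through $G$ with low congestion, a standard way of comparing cuts in two graphs
(see~\cite{LR99}). The walls are designed to bring the congestion close to $1$.

\begin{lemma}\label{lem:lower}
$\opt(G)/\ell\ge\opt(H')-2N$.
\end{lemma}

\begin{proof}
Let $T$ be an optimal HC-tree of $G$. Make the following choices independently and
uniformly at random. For $v\in V$ choose $i_v\in\{1,\dots,R\}$, and let $r_v$ be the
vertex $p_{i_v,1}$ of its wall. For a pendant vertex $z$ choose a vertex $r_z$ of $Y_z$.
The restriction of $T$ to these representatives can be read as an HC-tree of $H'$. In
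its cost, each of the $N$ pendant vertices is counted once by its own edge. Setting
these terms apart, we have
\begin{equation}\label{eq:rep}
\opt(H')-N\ \le\ \sum_{e=uv\in E(H')}\ \sum_{\substack{z\text{ pendant}\\ z\ne u,v}}
\mathbf 1\big[r_z\in T(r_u,r_v)\big].
\end{equation}

For each edge $e=uv$ of $H'$, extend its link at both ends to a path $P_e$ from $r_u$ to
$r_v$. In the wall of $v$, entered at port $p_{1,j}$, follow the zigzag
$p_{1,j}\,q_{1,j}\,p_{2,j}\,q_{2,j}\cdots p_{i_v,j}$, and then follow ring $i_v$ to
$r_v$. In a tail, follow a fixed path from $y$ to the representative. Thus $P_e$ depends
only on $r_u$ and $r_v$.

An edge $f$ of $G$ outside the walls lies on at most one of these paths. An edge $f$ of
a wall lies on the zigzag of at most one port. Any other path can use $f$ only if $f$ is
on the chosen ring, which has probability at most $1/R$. So for every edge $f$ of $G$,
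\begin{equation}\label{eq:cong}
\sum_{e\in E(H')}\Pr[f\in P_e]\ \le\ 1+\frac mR\ =\ 1+\frac1m.
\end{equation}

By Property~\ref{prop:path}, the term of \eqref{eq:rep} belonging to $e$ and $z$ is at
most $\sum_{f\in P_e}\mathbf 1[r_z\in T(f)]$. As $z$ is not an end of $e$, the vertex
$r_z$ is independent of $P_e$. The expectation of this term is therefore at most
$$\sum_{f\in E(G)}\Pr[f\in P_e]\,\frac{|V(Y_z)\cap T(f)|}{\ell}.$$
Sum over $z$, using that the tails are disjoint, and then over $e$, using
\eqref{eq:cong}. This gives
$$\opt(H')-N\ \le\ \Big(1+\frac1m\Big)\frac{\opt(G)}\ell.$$
Since $N\le\opt(H')\le mN$, it follows that
$\opt(G)/\ell\ge(1-\frac1m)(\opt(H')-N)\ge\opt(H')-2N$.
\end{proof}

It remains to check that the errors are small compared with $K\Lambda$.

\begin{restated}{\ref{lem:reduce}}
From $H$ and $\kappa$ one can compute in polynomial time an unweighted cubic planar
graph $G$ and an integer $\kappa'$ such that $\opt(H)\le\kappa$ if and only if
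$\opt(G)\le\kappa'$.
\end{restated}

\begin{proof}
We have $m\le3K\,c(E)\,w(V)\le K^2$ and $\ell=4\omega^2+1\le145m^6\le K^{13}$. Since
the weights of $H$ are written in unary, $G$ is built in polynomial time. Furthermore
$\lceil\log_2\ell\rceil\le14\log_2K\le14\sqrt K$, and $\sqrt K\ge200\,w(V)$. Hence
$$5N\lceil\log_2\ell\rceil\ \le\ 70\,\Lambda\,w(V)\sqrt K\ <\ K\Lambda/2.$$
Lemmas~\ref{lem:spread}, \ref{lem:upper} and~\ref{lem:lower} now give
$$\Big|\frac{\opt(G)}\ell-K\Lambda\,\opt(H)-\sigma\Big|<\frac{K\Lambda}2.$$
As $\opt(H)$ is an integer and $\Lambda$ is even,
$\kappa'=\ell\big(K\Lambda(\kappa+\frac12)+\sigma\big)$ is as required.
\end{proof}

\section{Conclusion}

Hierarchical clustering of unweighted graphs is hard as soon as each point may be similar
to three others, or dissimilar to three others, and planarity helps in neither case.
The graphs built in Section~\ref{sec:proc} have many bridges, and we do not know
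whether minimization stays hard on $3$-connected cubic planar graphs.
Theorem~\ref{thm:wb} gives only a lower bound for recognizing well-behaved graphs. A
natural step towards an upper bound would be to determine how large, in terms of the
size of $H$, the least $k$ with $\loss(H^{(k)})<k^2\loss(H)$ can be.

\end{document}
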